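\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,esint}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\bG{\mathbb{G}}
\def\loc{{\rm loc}}
\def\Div{\operatorname{div}}
\def\curl{\operatorname{curl}}
\def\supp{\operatorname{supp}}
\def\argmin{\mathop{\rm argmin}}
\begin{document}
\title[Obstacle Problems for the Vector Laplacian]
{Interior $C^{1,\alpha}$ regularity for strictly feasible obstacle problems for the
vector Laplacian on divergence free fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the obstacle problem for the vector Laplacian on divergence free fields, that is,
the Stokes system with a pointwise bound on one component or on the length of the field.
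We assume that the load is locally bounded, that the bound is locally $C^{1,1}$, and that a
strictly feasible field exists. In every dimension $d\geq2$ we prove that the solution
belongs to $H^2_\loc\cap C^{1,\alpha}_\loc$, where $\alpha>0$ depends only on $d$. This
holds although the Lagrange multiplier can be singular and the pressure can jump. For data
of this kind it gives interior H\"older continuity of the optimal control when the three
dimensional curl-curl equation is controlled under a pointwise constraint on the curl of the
state. Examples show that $\alpha$ cannot exceed $1/2$, that without strict feasibility the
solution can be discontinuous in dimension eight, and that the theorem is false for curl free
fields in dimension three.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\Omega\subset\R^d$ ($d\geq2$) be a bounded Lipschitz domain, let $W$ be a closed
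subspace of $[H^1(\Omega)]^d$ that contains $[H^1_0(\Omega)]^d$, and let
\[
 J(v)=\frac12a(v,v)-\int_\Omega f\cdot v\,dx .
\]
Here $a(\cdot,\cdot)$ is a bounded symmetric bilinear form on $[H^1(\Omega)]^d$ that is
coercive on $W$ and represents the vector Laplacian:
\[
 a(v,z)=\int_\Omega\nabla v:\nabla z\,dx\qquad
 \forall\,v\in[H^1(\Omega)]^d,\;z\in[H^1_0(\Omega)]^d .
\]

Given $v_0\in[H^1(\Omega)]^d$ with $\Div v_0=0$, we consider the problem
\begin{equation}\label{eq:OP}
 \text{find}\quad\bar v=\argmin_{v\in K}J(v),
\end{equation}
where $K$ consists of the fields $v\in v_0+W$ that satisfy $\Div v=0$ and the constraint
\begin{subequations}\label{eq:Con}
\begin{alignat}{2}
 e\cdot v&\leq\psi&\qquad&\text{a.e. in $\Omega$},\label{eq:One}\\
\intertext{for a fixed unit vector $e$, or the constraint}
 |v|&\leq\psi&&\text{a.e. in $\Omega$}.\label{eq:Ball}
\end{alignat}
\end{subequations}
Our assumptions on the data are
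\begin{equation}\label{eq:Data}
 f\in[L_2(\Omega)\cap L_{\infty,\loc}(\Omega)]^d,\qquad\psi\in W^{2,\infty}_\loc(\Omega),
\end{equation}
and strict feasibility: for each compact $D\subset\Omega$ there is $\delta>0$ such that
\begin{equation}\label{eq:Slater}
 e\cdot v_0\leq\psi-\delta\quad(\text{resp., }|v_0|\leq\psi-\delta)\qquad\text{a.e. in }D.
\end{equation}
The set $K$ is nonempty, closed and convex, so \eqref{eq:OP} has a unique solution.

Problem \eqref{eq:OP} describes a Stokes flow with a bound on its velocity. It is also the
variational inequality for the derivative of the optimal state in the following control
problem. Let $d\in\{2,3\}$ and let $\Omega$ be convex. Put $Y=H^1_0(\Omega)$ if $d=2$ and
$Y=\{y\in H_0(\curl;\Omega):\Div y=0\}$ if $d=3$. For $\beta>0$,
\begin{equation}\label{eq:OCP}
 \text{find}\quad(\bar y,\bar u)=\argmin\frac12\big[\|y-y_d\|_{L_2(\Omega)}^2
 +\beta\|u\|_{L_2(\Omega)}^2\big]
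\end{equation}
among all $y\in Y$ and square integrable $u$ such that $\curl\curl y=u$ and $v=\curl y$
satisfies \eqref{eq:Con}. For $d=2$ the state equation is $-\Delta y=u$, and the constraint
bounds a directional derivative of $y$ or the length of $\nabla y$. For $d=3$ the control is a
current density and the constraint bounds the magnetic field.

Brenner, Sung and Wollner \cite{BSW1} treated the one dimensional version of \eqref{eq:OCP}.
For mixed boundary conditions they obtained $\bar y\in H^3$ from a scalar obstacle problem
for $\bar y'$, whose multiplier is an $L_2$ function away from the boundary. They pointed out
that in higher dimensions one meets obstacle problems for the vector Laplacian, and left these
open. In \cite[Section~5]{BSW2} the question is formulated for curl free fields with
componentwise bounds. In the plane, a rotation of the values by a right angle turns curl free
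fields into divergence free fields. In three dimensions the two problems differ, and we will
see that they have different answers. Earlier work on gradient constraints
\cite{CF,DGH,OW} uses control bounds or a stronger control cost to make the gradient of every
admissible state continuous. No such device is present in \eqref{eq:OCP}.

For elliptic systems without a differential side condition, $H^2$ regularity under convex
constraints is classical \cite{Frehse,KN}. More is known for diagonal systems \cite{HW}, and
Fuchs \cite{Fuchs} proved continuity for nondiagonal systems with a half-space constraint.
For the Lam\'e system with an obstacle on the boundary, the gradient is H\"older continuous
\cite{Schumann,Andersson,RS}. In that problem the surface that carries the multiplier is known
in advance. For incompressible flows with velocity bounds there is an existence theory
\cite{GKN}. The dual of \eqref{eq:OP} with the constraint \eqref{eq:One} is an equilibrium
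problem for an anisotropic Coulomb kernel; see \cite{BX} for $L_2$ regularity in problems of
this type. Our kernel is degenerate, in that its Fourier transform vanishes on a line. In the
plane it is the dislocation kernel, for which Mora, Rondi and Scardia \cite{MRS} found an
equilibrium measure supported on a segment. We know of no earlier result on the continuity or
the boundedness of $\nabla\bar v$ for $d\geq3$.

Our goal is to prove that, under \eqref{eq:Data} and \eqref{eq:Slater},
\[
 \bar v\in[H^2_\loc(\Omega)\cap C^{1,\alpha}_\loc(\Omega)]^d
 \qquad\text{for some $\alpha>0$ depending only on $d$}
\]
(Theorem~\ref{thm:Main}). The difficulty is that the multiplier may concentrate on unknown
hypersurfaces, across which the pressure jumps. Linear theory does not even give a bounded
gradient for forces of this size, and the pressure satisfies no H\"older estimate. We use the
concentration itself. A monotonicity formula shows that at each scale either the density of the
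multiplier drops by a fixed factor, or the multiplier nearly fills a hyperplane. In the second
case the solution is clamped along that hyperplane, which again forces decay.

In Section~\ref{sec:Continuous} we derive the Karush-Kuhn-Tucker conditions with a bounded
pressure. Section~\ref{sec:Flat} contains the key estimate, for a flat obstacle. The main
theorem and its application to \eqref{eq:OCP} are proved in Section~\ref{sec:Regularity}.
Examples and concluding remarks follow in Sections~\ref{sec:Examples} and
\ref{sec:Conclusion}. The appendix contains a difference quotient argument.

We write $x=(x',x_d)$, and $\nabla'$, $\Delta'$ for the gradient and the Laplacian in $x'$.
The ball $B_r(0)$ is denoted by $B_r$, and $g^-=\max(-g,0)$. The letters $C$ and $c$ stand for
positive constants that may change from line to line.

\section{The Continuous Problem}\label{sec:Continuous}
For a field $v$ that satisfies \eqref{eq:Con}, the active set is the set where equality holds.
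We put $n=e$ in the case \eqref{eq:One} and $n=v/\psi$ in the case \eqref{eq:Ball}, so that
$|n|=1$ on the active set. In the second case $\psi>0$ in $\Omega$ by \eqref{eq:Slater}.

\subsection{A Penalized Problem}
The following lemma is proved in Appendix~\ref{app:H2}.

\begin{lemma}\label{lem:H2}
Let $k\geq0$, $f\in[L_{2,\loc}(\Omega)]^d$ and $\psi\in W^{2,\infty}_\loc(\Omega)$, with
$\psi>0$ in the case \eqref{eq:Ball}. Suppose that $v\in[H^1_\loc(\Omega)]^d$ satisfies
\eqref{eq:Con} and
\begin{equation}\label{eq:LocalVI}
 \int_\Omega(\nabla v:\nabla z+k\Div v\Div z)\,dx\geq\int_\Omega f\cdot z\,dx
\end{equation}
for all compactly supported $z\in[H^1(\Omega)]^d$ such that $v+z$ satisfies \eqref{eq:Con}.
Then $v\in[H^2_\loc(\Omega)]^d$ and
\begin{equation}\label{eq:PenKKT}
 -\Delta v-k\nabla\Div v+\lambda n=f,\qquad
 \lambda\,n\cdot\Delta v\leq\lambda\,\Delta\psi\qquad\text{a.e. in }\Omega,
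\end{equation}
where $\lambda\in L_{2,\loc}(\Omega)$ is nonnegative and vanishes off the active set.
\end{lemma}

For $k\geq1$ let $v_k$ minimize $J(v)+\frac k2\|\Div v\|_{L_2(\Omega)}^2$ over all
$v\in v_0+W$ that satisfy \eqref{eq:Con}. Comparison with $\bar v$ shows that $v_k$ is bounded
in $H^1$, that $\Div v_k\to0$ in $L_2$, and that $J(v_k)\leq J(\bar v)$. Hence $v_k$ converges
weakly to $\bar v$. Lemma~\ref{lem:H2} applies to $v_k$ and gives a multiplier $\lambda_k$.

Fix concentric balls $B'\Subset B\Subset\Omega$. Let $p_k$ be $-k\Div v_k$ minus its mean
over $B$.

\begin{lemma}\label{lem:Pressure}
There is a constant $C$ independent of $k$ such that $|p_k|\leq C$ in $B'$ and
\begin{equation}\label{eq:PenMorrey}
 \int_{B_r(x)}|\Delta v_k|^2\leq Cr^{d-2},\qquad\int_{B_r(x)}\lambda_k\leq Cr^{d-1}
 \qquad\text{whenever }B_{2r}(x)\subset B'.
\end{equation}
\end{lemma}

\begin{proof}
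We drop the index $k$. By \eqref{eq:PenKKT},
\begin{equation}\label{eq:Gradp}
 \nabla p=f+\Delta v-\lambda n .
\end{equation}

\emph{Bounds in $L_1$.} Let $R(z)=\int_\Omega(f\cdot z-k\Div v\Div z)\,dx-a(v,z)$, and let
$\eta\in C_c^\infty(\Omega)$ satisfy $0\leq\eta\leq1$ and $\eta=1$ on $B$. The field
$v+(1-\eta)(v_0-v)$ is admissible, so $R((1-\eta)(v-v_0))\geq0$. By \eqref{eq:Slater} and
$\Div v_0=0$,
\[
 \delta\int_B\lambda\leq\int_\Omega\eta\lambda\,n\cdot(v-v_0)=R(\eta(v-v_0))
 \leq R(v-v_0)\leq C .
\]
Every $g\in L_\infty(B)$ with mean zero is the divergence of a field in $[W^{1,2d}_0(B)]^d$
whose norm is at most $C\|g\|_{L_\infty(B)}$ \cite[Section~III.3]{Galdi}. This space is
embedded in $L_\infty$, so testing \eqref{eq:Gradp} with such fields gives
$\|p\|_{L_1(B)}\leq C$.

\emph{Two auxiliary fields.} The field $F=\Delta v-\nabla\Div v=\Delta v+k^{-1}\nabla p$ is
divergence free. With $Q=|\Delta v|^2+k^{-1}|\nabla p|^2$, it follows from
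\eqref{eq:PenKKT} and \eqref{eq:Gradp} that
\begin{equation}\label{eq:F}
 F\cdot\nabla p\geq\tfrac12Q-C(1+\lambda),\qquad|F|^2\leq2Q\qquad\text{in }B.
\end{equation}
Let $b=e$ in the case \eqref{eq:One} and $b=v$ in the case \eqref{eq:Ball}. Since
$\Div v=-p/k+\fint_B\Div v$, in both cases we have in $B$
\begin{equation}\label{eq:b}
 |b|\leq C,\qquad\lambda\,b\cdot n\geq c\lambda,\qquad(\operatorname{sign}p)\Div b\leq C .
\end{equation}

\emph{Moser iteration.} For $s\geq2$, $M\geq1$ and $\eta\in C_c^\infty(B)$ put
\[
 P=1+|p|,\qquad T=\min(P,M)^{s-2},\qquad I=\int(\eta^2+|\nabla\eta|^2)P^2T .
\]
Regard $T$ and $PT$ as functions of $p$, and let $G_1$ and $G_2$ be their antiderivatives that
vanish at $p=0$. They have the sign of $p$, and $|G_1|\leq PT$, $|G_2|\leq P^2T$. Testing
$\Div F=0$ with $\eta^2G_1(p)$ and using \eqref{eq:F}, we find
\begin{equation}\label{eq:M1}
 \int\eta^2TQ\leq CI+C\int\eta^2T\lambda .
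\end{equation}
Next we multiply \eqref{eq:Gradp} by $\eta^2PTb$. Integration by parts and \eqref{eq:b} give
$-\int\eta^2b\cdot\nabla G_2(p)\leq CI$. (This holds first for bounded truncations of $G_2$,
and then for $G_2$ by dominated convergence.) Therefore
\begin{equation}\label{eq:M2}
 \int\eta^2PT\lambda\leq CI+C\int\eta^2PT|\Delta v| .
\end{equation}
We apply Young's inequality to the last term and insert \eqref{eq:M1}. Since $P\geq1$, the
result is
\begin{equation}\label{eq:M3}
 \int\eta^2(TQ+PT\lambda)\leq CI,
\end{equation}
with $C$ independent of $s$ and $M$. By \eqref{eq:Gradp},
$|\nabla(P^2T)|\leq sPT(C+|\Delta v|+\lambda)$, and so $\int|\nabla(\eta^2P^2T)|\leq CsI$.
The Sobolev inequality in $W^{1,1}$ and the limit $M\to\infty$ yield
\[
 \|\eta^2P^s\|_{L_{d/(d-1)}}\leq Cs\int(\eta^2+|\nabla\eta|^2)P^s\qquad\forall\,s\geq2 .
\]
Iterating from $s=2$, we obtain
\[
 \sup_{B^t}P\leq C(t'-t)^{-d}\|P\|_{L_2(B^{t'})}
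 \leq\frac12\sup_{B^{t'}}P+C(t'-t)^{-2d}\|P\|_{L_1(B)}
\]
for balls $B^t\Subset B^{t'}\Subset B$ concentric with $B$ and of radii $t<t'$. The first
inequality shows that the suprema are finite. The usual absorption over an increasing sequence
of radii then gives $\sup_{B'}P\leq C\|P\|_{L_1(B)}\leq C$.

Finally let $\eta$ be a cutoff function for $B_r(x)\subset B_{2r}(x)$. The first estimate in
\eqref{eq:PenMorrey} is \eqref{eq:M3} with $s=2$. Multiplying \eqref{eq:Gradp} by $\eta^2b$
and using \eqref{eq:b}, we get
$\int\eta^2\lambda\leq C\int\eta^2|\Delta v|+Cr^{d-1}\leq Cr^{d-1}$.
\end{proof}

\subsection{The Karush-Kuhn-Tucker Conditions}
\begin{theorem}\label{thm:KKT}
Assume \eqref{eq:Data} and \eqref{eq:Slater}, and let $B\Subset\Omega$ be a ball. Then
$\bar v\in[H^2(B)\cap C^{0,1-\epsilon}(\bar B)]^d$ for every $\epsilon\in(0,1)$. There exist
$p\in L_\infty(B)\cap BV(B)$ and a nonnegative measure $\lambda$ on $B$, supported on the
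active set of $\bar v$, such that
\begin{alignat}{2}
 -\Delta\bar v+\nabla p+n\lambda&=f&\qquad&\text{in }B,\label{eq:KKT}\\
 \lambda(B_r(x)\cap B)&\leq Cr^{d-1}&&\forall\,x\in\R^d,\;r>0.\label{eq:Mass}
\end{alignat}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:Pressure} to two slightly larger balls. It gives
$\int_{B_r(x)}|\Delta v_k|\leq Cr^{d-1}$ for small balls near $\bar B$. The Newtonian potential
of a compactly supported function with this property is locally H\"older continuous with every
exponent below one. Hence $v_k$ is bounded in $H^2(B)$ and in $C^{0,1-\epsilon}(\bar B)$, and
it converges uniformly to $\bar v$ on $\bar B$. Along a subsequence, $p_k$ converges weakly-$*$
in $L_\infty$ and $\lambda_k$ converges weakly-$*$ as measures. Uniform convergence allows us to
pass to the limit in \eqref{eq:Gradp} and in the condition on the support. By \eqref{eq:KKT},
$\nabla p$ is a finite measure.
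\end{proof}

\section{The Flat Problem}\label{sec:Flat}
In this section $d\geq3$, $0<\tau\leq1$ and $L=\Delta'+\tau\Delta$. We consider functions
$w\in H^2_\loc(B_1)$ and $\mu\in L_{2,\loc}(B_1)$ such that
\begin{gather}
 \Delta^2w+L\mu=0,\qquad w\geq0,\qquad\mu\geq0,\qquad w\mu=0\qquad\text{in }B_1,
 \label{eq:Flat}\\
 \|w\|_{L_2(B_1)}+\|\mu\|_{L_1(B_1)}\leq1.\label{eq:Norm}
\end{gather}
For $\tau=0$, \eqref{eq:Flat} is the system satisfied by $w=v_d$ when
$-\Delta v+\nabla p=\mu e_d$, $\Div v=0$, and $\mu$ is the multiplier for $v_d\geq0$. The
parameter $\tau$ only serves to make $\mu$ a function. \emph{All constants in this section
depend only on $d$.}

\begin{theorem}\label{thm:Flat}
There is $\alpha_1\in(0,1)$ such that \eqref{eq:Flat}--\eqref{eq:Norm} imply
$\|w\|_{C^{1,\alpha_1}(B_{1/4})}\leq C$ and $\int_{B_r(x)}\mu\leq Cr^{d-1}$ for $x\in B_{1/2}$
and $r\leq1/16$.
\end{theorem}

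\subsection{A Lower Bound for the Laplacian}
The functions $w$, $\nabla w$ and $D^2w$ vanish a.e. on $\{w=0\}$. Hence, for
$\eta\in C_c^\infty(B_1)$,
\[
 \int D^2w:D^2(\eta^4w)=-\int\mu\,L(\eta^4w)=0 .
\]
As for a biharmonic function, this identity and the inequality
$\int\eta^2|\nabla w|^2\leq2\int\eta^2w|\Delta w|+4\int|\nabla\eta|^2w^2$ give
\begin{equation}\label{eq:Cacc}
 \int_{B_s(x)}|D^2w|^2\leq\frac{C_*}{(t-s)^4}\int_{B_t(x)}w^2
 \qquad\text{for }s<t,\;B_t(x)\Subset B_1 .
\end{equation}

The next lemma has a counterpart for the biharmonic obstacle problem \cite{CaFr}. The proof
there uses the sign of $\Delta^2w$, which is not available here.

\begin{lemma}\label{lem:Kato}
We have $\Delta w\geq-C_0$ in $B_{3/4}$.
\end{lemma}

\begin{proof}
Let $h=\Delta w+(1+\tau)\mu$ and $\chi=(1+\tau)^{-1}\mathbf 1_{\{w=0\}}$. By \eqref{eq:Flat},
\[
 \Delta h=\partial_d^2\mu,\qquad\mu=\chi h,\qquad h^-=(\Delta w)^-,\qquad\chi h^-=0 .
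\]
Take $N\in H^2(B_{15/16})$ with $\Delta N=\mu$. The function $h-\partial_d^2N$ is harmonic in
this ball, so it equals $\partial_dH$ for a harmonic function $H$. Then
$q=\partial_dN+H\in H^1(B_{7/8})$ satisfies $\partial_dq=h$ and
$\Delta q-\partial_d(\chi\partial_dq)=0$.

Let $\chi_j$ be mollifications of $\chi$, and let $q_j\in q+H^1_0(B_{7/8})$ solve the same
equation with $\chi_j$ in place of $\chi$. Since $0\leq\chi_j\leq(1+\tau)^{-1}$, this problem
is elliptic and
\[
 \frac{\tau}{1+\tau}\|\nabla(q_j-q)\|_{L_2(B_{7/8})}
 \leq\|(\chi_j-\chi)h\|_{L_2(B_{7/8})}\longrightarrow0 .
\]
The smooth function $h_j=\partial_dq_j$ solves $\Delta h_j-\partial_d^2(\chi_jh_j)=0$, which is
a linear elliptic equation with smooth coefficients. By Kato's inequality its negative part is a
subsolution:
\[
 \Delta h_j^--\partial_d^2(\chi_jh_j^-)\geq0 .
\]
Now $h_j^-\to h^-$ and $\chi_jh_j^-\to\chi h^-=0$ in $L_2$. Thus $(\Delta w)^-$ is subharmonic
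in $B_{7/8}$, and the lemma follows from \eqref{eq:Cacc} and \eqref{eq:Norm}.
\end{proof}

\subsection{A Monotonicity Formula}
The function $U=\Delta w+\tau\mu+C_0$ satisfies
\begin{equation}\label{eq:U}
 U\geq0,\qquad\Delta U+\Delta'\mu=0\qquad\text{in }B_{3/4}.
\end{equation}
Fix a smooth function $\zeta$ with $\zeta=1$ on $[0,\frac12]$, $\zeta'<0$ on $(\frac12,1)$ and
$\zeta=0$ on $[1,\infty)$. For $x\in B_{5/8}$ and $0<r\leq1/8$ define
\[
 m(x,r)=r^{1-d}\int\zeta(|y|/r)\,(U+\mu)(x+y)\,dy .
\]
The following computation is modeled on the monotonicity formula for stationary varifolds
\cite{Allard}.

\begin{lemma}\label{lem:Mono}
With $t=|y|/r$ we have
\begin{equation}\label{eq:Mono}
 \partial_rm(x,r)=r^{-d}\int\Big[\zeta(t)\,U(x+y)
 +t|\zeta'(t)|\frac{y_d^2}{|y|^2}\,\mu(x+y)\Big]dy\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be the compactly supported radial function with $\nabla\varphi=\zeta(t)y$, and
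let $\xi=(d-1)\zeta(t)+t\zeta'(t)$. Then
\[
 \Delta\varphi=\xi+\zeta(t),\qquad\Delta'\varphi=\xi+t|\zeta'(t)|\,y_d^2/|y|^2,\qquad
 \partial_rm=-r^{-d}\int\xi\,(U+\mu).
\]
It remains to test \eqref{eq:U} with $\varphi(\cdot-x)$.
\end{proof}

By \eqref{eq:Norm} and \eqref{eq:Cacc} we have $m(x,r)\leq m(x,1/8)\leq C$. This proves the
bound for $\mu$ in Theorem~\ref{thm:Flat}. It also gives $\int_{B_r(x)}|\Delta w|\leq Cr^{d-1}$,
so $w$ is continuous in $B_{5/8}$ and vanishes there on $\supp\mu$.

Let $x\in B_{1/2}\cap\supp\mu$. The function $\tilde w=w+C_0|\cdot-x|^2/(2d)$ is nonnegative,
vanishes at $x$, and satisfies $0\leq\Delta\tilde w\leq U$. Therefore, for $r\leq1/32$,
\begin{equation}\label{eq:wm}
 \sup_{B_r(x)}w\leq C\fint_{\partial B_{2r}(x)}\tilde w
 \leq C\int_0^{2r}s^{1-d}\int_{B_s(x)}U\,dy\,ds\leq Cr\,m(x,4r).
\end{equation}

\subsection{Decay at the Active Set}
We first treat a function that vanishes on a hyperplane.

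\begin{lemma}\label{lem:Plane}
Let $g\in H^2_\loc(B_1)$ be subharmonic, with $0\leq g\leq1$ and zero trace on $\{y_d=0\}$.
Suppose that $g$ satisfies \eqref{eq:Cacc}. Then $g(y)\leq C|y|^{1+\alpha_0}$ in $B_{1/2}$ for
some $\alpha_0>0$.
\end{lemma}

\begin{proof}
Let $A(r)$ be the essential supremum of $g/|y_d|$ over $B_r$. Comparison with a harmonic
barrier in each half ball gives $A(1/2)\leq C$. It suffices to prove $A(r/4)\leq(1-c)A(r)$ for
$r\leq1/2$. After scaling we may assume that $r=1$ and $g\leq|y_d|$ in $B_1$.

For almost every $y'$ the function $g(y',\cdot)$ is $C^1$, nonnegative and zero at the origin,
so its derivative also vanishes there. Hence
\[
 g(y)^2\leq|y_d|^3\int_{-1/4}^{1/4}|\partial_d^2g(y',s)|^2ds\qquad\text{for }|y'|,|y_d|<1/4 .
\]
By \eqref{eq:Cacc}, the mean of $g$ over $\{|y'|<1/4,\;t<y_d<2t\}$ is at most $Ct^{3/2}$. We
fix $t<1/8$ so small that this is at most $t/2$. Then $y_d-g$ is nonnegative and superharmonic
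in the upper half ball, and its mean over this cylinder is at least $t$. The mean value
inequality along a chain of balls bounds it below on each compact subset of the open half ball.
Hopf's barrier then gives $y_d-g\geq cy_d$ in the upper half of $B_{1/4}$. The lower half is
treated in the same way.
\end{proof}

For $x\in B_{1/2}\cap\supp\mu$ let
\[
 \omega(x,r)=r^{-1}\sup_{B_r(x)}w+r^{1/2}.
\]

\begin{lemma}\label{lem:Alt}
There are $\theta,\gamma,r_0\in(0,1/32)$ such that, for all $x\in B_{1/2}\cap\supp\mu$ and
$r\leq r_0$,
\begin{equation}\label{eq:Alt}
 m(x,\theta r)\leq(1-\gamma)\,m(x,r)\qquad\text{or}\qquad
 \omega(x,\theta r)\leq\tfrac12\,\omega(x,r).
\end{equation}
\end{lemma}

\begin{proof}
The number $\theta$ will be fixed at the end. If no $\gamma$ and $r_0$ exist for it, there is a
sequence of solutions (with possibly different $\tau$), points $x_j$ and radii $r_j\to0$ such
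that
\begin{equation}\label{eq:Contra}
 m(x_j,\theta r_j)/m(x_j,r_j)\to1,\qquad\omega(x_j,\theta r_j)>\tfrac12\,\omega(x_j,r_j).
\end{equation}
We rescale the $j$th solution as follows:
\[
 w_j(y)=\frac{w(x_j+r_jy)}{r_j\,\omega(x_j,r_j)},\qquad
 (U_j,\mu_j)(y)=\frac{r_j\,(U,\mu)(x_j+r_jy)}{m(x_j,r_j)} .
\]
The two normalizations are unrelated, and the only link between them that we use is
$w_j\mu_j=0$.

In $B_1$ we have $0\leq w_j\leq1$ and $\Delta w_j\geq-C_0r_j^{1/2}$, and $w_j$ satisfies
\eqref{eq:Cacc}. A subsequence converges weakly in $H^2_\loc(B_1)$ and strongly in
$H^1_\loc(B_1)$ to a subharmonic function $g$ that satisfies \eqref{eq:Cacc} and $0\leq g\leq1$.

By Lemma~\ref{lem:Mono} and \eqref{eq:Contra},
$\int\zeta(|y|/s)(U_j+\mu_j)\,dy\to s^{d-1}$ for $\theta\leq s\leq1$. Integrating
\eqref{eq:Mono} from $\theta r_j$ to $r_j$, we see that $U_j\to0$ in $L_{1,\loc}(B_1)$, and
that $y_d^2\mu_j\to0$ in $L_{1,\loc}$ of the annulus $\{\theta/2<|y|<1\}$. So a subsequence of
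$\mu_j$ converges to a measure $\mu_\infty\geq0$ on $B_1$ with
\[
 \Delta'\mu_\infty=0,\qquad\int\zeta(|y|/s)\,d\mu_\infty=s^{d-1}\quad(\theta\leq s<1).
\]
The second identity shows that $\mu_\infty$ has positive mass in the annulus, where it is carried
by $\{y_d=0\}$. Testing the first identity with $\varphi(y')\zeta(|y_d|/t)$ and letting $t\to0$,
we find that the restriction of $\mu_\infty$ to $\{y_d=0\}$ is harmonic in $y'$. Being
nonnegative and nonzero, it has a positive density on the whole disc $\{|y'|<1\}$.

For $y\in B_{1/4}$ and $s\leq1/8$, Lemma~\ref{lem:Mono} at the point $x_j+r_jy$ gives
\[
 \int_{B_s(y)}\mu_j\leq(8s)^{d-1}\int_{B_{1/4}(y)}(U_j+\mu_j)\leq(8s)^{d-1}.
\]
Let $0\leq\eta\in C_c^\infty(B_{1/4})$. By the last estimate the Newtonian potentials of
$\eta\mu_j$ are uniformly bounded, so $\eta\mu_j$ is bounded in $H^{-1}$ and converges weakly
there. Since $w_j$ converges strongly in $H^1_\loc$,
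\[
 \langle\eta\mu_\infty,g\rangle=\lim_{j\to\infty}\int\eta\mu_jw_j=0 .
\]
As $g\geq0$, the trace of $g$ on $\{y_d=0\}\cap B_{1/4}$ vanishes.

Lemma~\ref{lem:Plane}, applied to $g(\cdot/4)$, gives $g\leq C|y|^{1+\alpha_0}$ in $B_{1/8}$.
By the mean value inequality,
$\limsup_j\sup_{B_\theta}w_j\leq2^d\fint_{B_{2\theta}}g\leq C_1\theta^{1+\alpha_0}$, where $C_1$
does not depend on $\theta$. Thus
\[
 \limsup_{j\to\infty}\frac{\omega(x_j,\theta r_j)}{\omega(x_j,r_j)}
 \leq C_1\theta^{\alpha_0}+\theta^{1/2}.
\]
This contradicts \eqref{eq:Contra} if $\theta$ is chosen so that the right-hand side is less
than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Flat}]
Let $x\in B_{1/2}\cap\supp\mu$. We have $\omega(x,r_0)\leq C$ by \eqref{eq:wm}, and always
$\omega(x,\theta r)\leq\theta^{-1}\omega(x,r)$. Choose $\kappa\in(0,1)$ with
$\theta^{-\kappa}2^{\kappa-1}\leq3/4$, and consider the radii $\theta^ir_0$ for $0\leq i<N$.
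If the first inequality in \eqref{eq:Alt} holds for at least $\kappa N$ of them, then
$m(x,\theta^Nr_0)\leq C(1-\gamma)^{\kappa N}$ by monotonicity. Otherwise the second inequality
holds for at least $(1-\kappa)N$ of them, and $\omega(x,\theta^Nr_0)\leq C(3/4)^N$. Using
\eqref{eq:wm} in the first case, we conclude that for some $\alpha_1\in(0,1)$
\[
 \sup_{B_r(x)}w\leq Cr^{1+\alpha_1}\qquad\forall\,r\leq r_0/4 .
\]
The function $w$ is biharmonic off $\supp\mu$. For $y\in B_{1/4}\setminus\supp\mu$ and
$s=\min(\operatorname{dist}(y,\supp\mu),r_0/8)$, interior estimates and \eqref{eq:Norm}
therefore give $|\nabla w(y)|\leq Cs^{\alpha_1}$ and $|D^2w(y)|\leq Cs^{\alpha_1-1}$. Together
with $w=|\nabla w|=0$ on $\supp\mu$, these bounds imply the theorem.
\end{proof}

\subsection{The Other Components}
Let $E$ be the fundamental solution of $-\Delta$ and let $\bG$ be the Oseen tensor
\cite[Section~IV.2]{Galdi}:
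\[
 \bG(x)=\frac12E(x)I+\frac{x\otimes x}{2|S^{d-1}||x|^d},\qquad
 \widehat{\bG}(\xi)=\frac{|\xi|^2I-\xi\otimes\xi}{|\xi|^4}.
\]
For a scalar measure $\sigma$ we write $S\sigma=\bG*(\sigma e_d)$. The last component of
$S\sigma$ is $G*\sigma$, where $G=\bG_{dd}$ satisfies $E/2\leq G\leq CE$. If $|\sigma|$ has
finite Newtonian energy, Plancherel's theorem gives
\begin{equation}\label{eq:Energy}
 \|\nabla S\sigma\|_{L_2(\R^d)}^2=\int G*\sigma\,d\sigma .
\end{equation}

\begin{corollary}\label{cor:Flat}
Let $\mu\geq0$ be a measure on $\bar B_1$ of mass at most one whose restriction to $B_1$
satisfies \eqref{eq:Flat}--\eqref{eq:Norm} with some $w$. Then
$\|S\mu\|_{C^{1,\alpha_1/2}(B_{1/8})}\leq C$.
\end{corollary}

\begin{proof}
Let $\sigma=\eta\mu$, where $\eta\in C_c^\infty(B_{1/4})$ equals one on $B_{1/5}$. It suffices to
estimate $S\sigma$. We use the Littlewood-Paley description of H\"older spaces
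\cite[Chapter~2]{BCD}. The low frequency part of $S\sigma$ has bounded derivatives of all orders.
Let $\sigma_N$ be the piece of $\sigma$ with frequencies of size $N=2^j\geq1$.

The bound for $\mu$ in Theorem~\ref{thm:Flat} gives $\|\sigma_N\|_\infty\leq CN$. The
distribution $L\sigma$ is the sum of $-\eta\Delta^2w$ and of derivatives of order at most one of
measures $\tilde\eta\mu$ with $\tilde\eta\in C_c^\infty(B_{1/4})$. Hence, again by
Theorem~\ref{thm:Flat},
\[
 \|L\sigma_N\|_\infty\leq C(N^{3-\alpha_1}+N^2)\leq CN^{3-\alpha_1}.
\]
After a rescaling of $x_d$, the inequality
$\|\nabla\varphi\|_\infty^2\leq C\|\varphi\|_\infty\|\Delta\varphi\|_\infty$ implies
$\|\nabla'\varphi\|_\infty^2\leq C\|\varphi\|_\infty\|L\varphi\|_\infty$ with $C$ independent of
$\tau$. So $\|\nabla'\sigma_N\|_\infty\leq CN^{2-\alpha_1/2}$.

The symbol of $S$ is $|\xi|^{-4}(-\xi_d\xi',|\xi'|^2)$. Thus $S\sigma$ is obtained from
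$\nabla'\sigma$ by a multiplier that is smooth off the origin and homogeneous of degree $-3$, and
$\|S\sigma_N\|_\infty\leq CN^{-1-\alpha_1/2}$.
\end{proof}

\section{Regularity of the Solution}\label{sec:Regularity}
\subsection{The Obstacle Problem}
\begin{theorem}\label{thm:Main}
For each $d\geq2$ there is $\alpha>0$, depending only on $d$, with the following property. Under
the assumptions \eqref{eq:Data} and \eqref{eq:Slater}, and for either constraint in
\eqref{eq:Con}, the solution of \eqref{eq:OP} belongs to
$[H^2_\loc(\Omega)\cap C^{1,\alpha}_\loc(\Omega)]^d$.
\end{theorem}

\begin{proof}
We only use the constraints, \eqref{eq:Data} and the conclusions of Theorem~\ref{thm:KKT}. They
are preserved if we add a dummy variable and a zero component, so we may assume $d\geq3$. Let $B$
be as in that theorem, let $x_0$ range over a compact subset of $B$, and let $r$ be small. Put
\[
 \epsilon=\frac{\alpha_1}{4(d+\alpha_1)},\qquad\tau=r^{1-2\epsilon}.
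\]
The constants below do not depend on $x_0$ or $r$.

\emph{Step 1: freezing the normal.} Suppose that $\bar B_r(x_0)$ contains a point $x_*$ of
$\supp\lambda$. We rotate the coordinates and the field so that $n(x_*)=-e_d$. Then
$g=\psi+\bar v_d$ is nonnegative and $g(x_*)=0$. On the active set, $g=0$ in the case
\eqref{eq:One} and $g=\frac12\psi|n+e_d|^2$ in the case \eqref{eq:Ball}. Since
$\bar v\in C^{0,1-\epsilon}$,
\begin{equation}\label{eq:Freeze}
 |n+e_d|\leq Cr^{1-\epsilon},\qquad g\leq Cr\tau\qquad\text{on }\supp\lambda\cap\bar B_r(x_0).
\end{equation}
Define a field and a measure on $\bar B_1$ by
\[
 V(x)=r^{-1}[\bar v(x_0+rx)-\bar v(x_0)],\qquad\sigma(A)=r^{1-d}\lambda(x_0+rA).
\]
Then $|V|\leq Cr^{-\epsilon}$, and $\sigma(B_s(x))\leq Cs^{d-1}$ by \eqref{eq:Mass}. By
\eqref{eq:KKT} and \eqref{eq:Freeze}, $V$ solves the Stokes system in $B_1$ with the force
$\sigma e_d+\mathcal R$, where $\mathcal R$ is a vector measure on $\bar B_1$ with
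$|\mathcal R|(B_s(x))\leq C\tau s^{d-1}$. These growth bounds imply that $S\sigma$, $E*\sigma$
and $Z=\bG*\mathcal R$ are continuous, that the first two are bounded by $C$, and that
\begin{equation}\label{eq:Z}
 \|Z\|_{L_\infty(\R^d)}+\|\nabla Z\|_{L_2(\R^d)}\leq C\tau .
\end{equation}
The field $\Phi=V-S\sigma-Z$ solves the homogeneous Stokes system in $B_1$, so it is biharmonic
there. It is continuous on $\bar B_1$ and bounded by $Cr^{-\epsilon}$.

Let $\ell(x)=r^{-1}g(x_0)+\nabla\psi(x_0)\cdot x$. Then $|\ell|\leq Cr^{-\epsilon}$ on
$\bar B_1$ because $g(x_*)=0$, and $r^{-1}g(x_0+rx)=V_d+\ell+O(r)$. Put $G_\tau=G+\tau E$ and
$\phi=\Phi_d+\ell+C_2\tau$. For a suitable constant $C_2$, it follows from \eqref{eq:Freeze} and
\eqref{eq:Z} that $w_\sigma=G_\tau*\sigma+\phi$ satisfies
\begin{equation}\label{eq:Almost}
 w_\sigma\geq0\quad\text{on }\bar B_1,\qquad w_\sigma\leq C\tau\quad\text{on }\supp\sigma .
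\end{equation}

\emph{Step 2: a solution of the flat problem.} Let $\mathscr M$ be the cone of nonnegative
measures on $\bar B_1$ with finite Newtonian energy. We minimize
\[
 \frac12\int G_\tau*\mu\,d\mu+\int\phi\,d\mu\qquad\text{over }\mu\in\mathscr M .
\]
A minimizer $\mu$ exists, because $\phi$ is continuous and $G_\tau$ is lower semicontinuous and
bounded below by a positive constant on $\bar B_2$. Let $w=G_\tau*\mu+\phi$. The variations
$\mu+t\nu$ and $(1+t\eta)\mu$ give
\begin{equation}\label{eq:EL}
 \int w\,d\nu\geq0\quad\forall\,\nu\in\mathscr M,\qquad
 \int\eta w\,d\mu=0\quad\forall\,\eta\in C(\bar B_1).
\end{equation}
In particular $w\geq0$ a.e. in $B_1$, and
\[
 c\,\mu(\bar B_1)^2\leq\int G_\tau*\mu\,d\mu=-\int\phi\,d\mu\leq Cr^{-\epsilon}\mu(\bar B_1).
\]
Since $\|\nabla G_\tau*\mu\|_{L_2(\R^d)}^2\leq2\int G_\tau*\mu\,d\mu$, the Sobolev inequality
yields
\begin{equation}\label{eq:Size}
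 \mu(\bar B_1)+\|w\|_{L_2(B_1)}\leq Cr^{-\epsilon}.
\end{equation}

A computation with symbols shows that $X=S\mu+\tau(E*\mu)e_d$ satisfies
\[
 -\Delta X-\tau^{-1}\nabla\Div X=(1+\tau)\mu e_d,\qquad X_d+\phi=w .
\]
By \eqref{eq:EL}, $X$ satisfies \eqref{eq:LocalVI} in $B_1$ with $k=1/\tau$, zero load and the
constraint $-X_d\leq\phi$. Lemma~\ref{lem:H2} gives $w\in H^2_\loc(B_1)$,
$\mu\in L_{2,\loc}(B_1)$ and $w\mu=0$. Moreover $\Delta^2w+L\mu=0$ in $B_1$, because $\phi$ is
biharmonic and $|\xi|^4\widehat{G_\tau}=|\xi'|^2+\tau|\xi|^2$. Thus \eqref{eq:Flat} holds. By
homogeneity, Corollary~\ref{cor:Flat} and \eqref{eq:Size} imply
\begin{equation}\label{eq:Smooth}
 \|S\mu+\Phi\|_{C^{1,\alpha_1/2}(B_{1/8})}\leq Cr^{-\epsilon}.
\end{equation}

\emph{Step 3: comparison.} By \eqref{eq:Energy}, the positivity of the Newtonian energy,
\eqref{eq:Almost} and \eqref{eq:EL},
\[
 \|\nabla S(\sigma-\mu)\|_{L_2(\R^d)}^2\leq\int(w_\sigma-w)\,d(\sigma-\mu)
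 \leq\int w_\sigma\,d\sigma\leq C\tau .
\]
We write $V=(S\mu+\Phi)+S(\sigma-\mu)+Z$ and use \eqref{eq:Z} and \eqref{eq:Smooth}. For
$\rho\leq1/8$ this gives
\begin{equation}\label{eq:Campanato}
 \min_{A\in\R^{d\times d}}\fint_{B_{\rho r}(x_0)}|\nabla\bar v-A|^2
 \leq Cr^{-2\epsilon}\big(\rho^{\alpha_1}+\rho^{-d}r\big).
\end{equation}
If $\bar B_r(x_0)$ does not meet $\supp\lambda$, then \eqref{eq:Campanato} follows from the same
decomposition with $\sigma=\mu=0$.

Choose $r=\rho^{d+\alpha_1}$. Then $r^{2\epsilon}=\rho^{\alpha_1/2}$, and the right-hand side of
\eqref{eq:Campanato} equals $C(\rho r)^{2\alpha}$ with $\alpha=\alpha_1/[4(d+1+\alpha_1)]$.
Since $\rho r$ takes all small values, Campanato's theorem \cite[Chapter~III]{Giaquinta} shows
that $\nabla\bar v$ is locally H\"older continuous with exponent $\alpha$.
\end{proof}

\subsection{The Optimal Control Problem}
\begin{corollary}\label{cor:Control}
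Let $d\in\{2,3\}$, let $\Omega$ be convex, and let $\psi\in W^{2,\infty}_\loc(\Omega)$ be
positive. Let $y_d$ belong to $L_q(\Omega)$ for some $q>d$, with $\Div y_d=0$ if $d=3$. Then the
solution of \eqref{eq:OCP} satisfies
\[
 \bar u\in H^1_\loc\cap C^{0,\alpha}_\loc\qquad\text{and}\qquad
 \bar y\in H^3_\loc\cap C^{2,\alpha}_\loc .
\]
\end{corollary}

\begin{proof}
Let $H$ be the space of divergence free $L_2$ fields with zero normal trace, let $W$ be the space
of $H^1$ fields with zero normal trace, and let
\[
 a(v,z)=\int_\Omega(\Div v\Div z+\curl v\cdot\curl z)\,dx .
\]
The following facts for convex domains are in \cite[Section~I.3]{GR}: $\curl$ is an isomorphism
from $Y$ onto $H$; $Y\subset H^1$; a field in $H$ has a square integrable curl exactly when it
belongs to $W$; and $a(\cdot,\cdot)$ is coercive on $W$. Define $f\in H$ by
\[
 \beta\int_\Omega f\cdot\curl z\,dx=\int_\Omega(y_d-\bar y)\cdot z\,dx\qquad\forall\,z\in Y .
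\]
As in \cite{BSW1}, the first order condition for \eqref{eq:OCP} then says that
$\bar v=\curl\bar y$ solves \eqref{eq:OP}, here with $v_0=0$. Condition \eqref{eq:Slater} holds
because $\psi>0$. We have $\Div f=0$ and $\beta\curl f=y_d-\bar y\in L_s$ with
$s=\min(q,6)>d$, so $f\in W^{1,s}_\loc\subset L_{\infty,\loc}$. Theorem~\ref{thm:Main} gives the
assertion for $\bar u=\curl\bar v$, and the one for $\bar y$ follows from $-\Delta\bar y=\bar u$.
\end{proof}

\section{Examples}\label{sec:Examples}
In this section $W=[H^1_0(\Omega)]^d$, $a(v,z)=\int_\Omega\nabla v:\nabla z\,dx$ and $f=0$. On
the cube $(-1,1)^d$ we will use
\[
 \varphi(x)=(1+x_1)^6(1-x_1)^2\prod_{i\geq2}(1-x_i^2)^2 .
\]
This function belongs to $H^2_0$, and $\partial_1\varphi>0$ where $x_1<1/2$.

\begin{example}\label{ex:Slit}\rm
The exponent in Theorem~\ref{thm:Main} cannot exceed $1/2$. Let $\Omega=(-1,1)^d$, and let the
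constraint be $v_2\geq0$. Write $x_1+ix_2=re^{i\vartheta}$ with $|\vartheta|<\pi$. Let
$h=r^{3/2}\cos(3\vartheta/2)$ be the model solution of the Signorini problem, and put
\[
 \bar v=he_2-x_2\nabla h,\qquad p=-2\partial_2h=3r^{1/2}\sin(\vartheta/2).
\]
This pair solves the homogeneous Stokes system off the slit $\{x_1\leq0,\,x_2=0\}$. We have
\[
 \bar v_1=-3r^{3/2}\sin(\vartheta/2)\cos^2(\vartheta/2),\qquad
 \bar v_2=r^{3/2}\cos^3(\vartheta/2)\geq0,
\]
so $\bar v$ and $\nabla\bar v$ vanish on the slit. The pressure jumps across it, and
\eqref{eq:KKT} holds with $n=-e_2$ and $\lambda$ equal to $6|x_1|^{1/2}$ times the surface measure
on the slit. Hence $\bar v$ solves \eqref{eq:OP} for its own boundary values. For small $t>0$ the
field $v_0=\bar v+t(-\partial_2\varphi,\partial_1\varphi,0,\dots,0)$ satisfies \eqref{eq:Slater}.
\end{example}

\begin{remark}\label{rem:Minimal}\rm
Since $\Delta\bar v\in L_{2,\loc}$, the singular parts of $\nabla p$ and $-n\lambda$ in
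\eqref{eq:KKT} agree. For the constraint $|v|\leq1$, a smooth hypersurface across which $p$ jumps
therefore has the unit normal $\bar v$. It is calibrated by $\bar v$, and so it is a minimal
hypersurface.
\end{remark}

\begin{example}\label{ex:Simons}\rm
Condition \eqref{eq:Slater} cannot be replaced by $K\neq\emptyset$. We use a calibration of the
Simons cone \cite{BDG} of the form introduced by Lawson \cite{Lawson}. Let $\Omega$ be the unit
ball of $\R^8$, and let the constraint be $|v|\leq1$. For $x=(\xi,\eta)\in\R^4\times\R^4$ put
$s=|\xi|$, $t=|\eta|$ and
\[
 \Psi=\frac87\,\frac{s^6t^6}{(s^2+t^2)^{5/2}},\qquad
 v_0=\frac1{s^3t^3}\Big(\partial_t\Psi\,\frac\xi s,\,-\partial_s\Psi\,\frac\eta t\Big).
\]
This field is divergence free, homogeneous of degree zero and smooth off the origin. In
particular it belongs to $H^1$. With $z=4s^2t^2/(s^2+t^2)^2\in[0,1]$ we have
\[
 |v_0|^2=z^3+\tfrac{144}{49}z^2(1-z)\leq z^3+3z^2(1-z)\leq1,
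\]
and on $\Sigma=\{s=t\}\cap\Omega$ the field $v_0$ is a unit normal. Every $v\in K$ has the same
flux through $\Sigma$ as $v_0$, namely the area of $\Sigma$. Since $|v|\leq1$, this forces
$v=v_0$ on $\Sigma$. Hence $\bar v$ is discontinuous at the origin.
\end{example}

\begin{example}\label{ex:CurlFree}\rm
Theorem~\ref{thm:Main} fails for $d=3$ if $\Div v=0$ is replaced by $\curl v=0$. Let
$\Omega=(-1,1)^3$, let the constraint be $v_1\geq0$, and let
\[
 y=\tfrac12\big[x_1|x|+x_1^2+(x_2^2+x_3^2)\log(|x|+x_1)\big]\in H^2(\Omega).
\]
Then $\partial_1y=|x|+x_1\geq0$, $y=0$ on the negative $x_1$-axis, and $\Delta y$ differs from
$2\log(|x|+x_1)$ by a constant. Therefore
\[
 a(\nabla y,\nabla z)=\int_\Omega\Delta y\,\Delta z\,dx=8\pi\int_{-1}^0z(s,0,0)\,ds
 \qquad\forall\,z\in H^2_0(\Omega).
\]
If $\partial_1(y+z)\geq0$, the continuous function $z$ is nondecreasing along the negative axis
and vanishes at its left end, so the integral is nonnegative. Thus $\nabla y$ is the minimizer
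among feasible curl free fields with its boundary values. The field $\nabla(y+t\varphi)$ is
strictly feasible for small $t>0$. Nevertheless $\Div\nabla y$ is unbounded and does not belong
to $H^1_\loc(\Omega)$.
\end{example}

\section{Concluding Remarks}\label{sec:Conclusion}
Under \eqref{eq:Data} and \eqref{eq:Slater}, two features of the one dimensional theory of
\cite{BSW1} persist for divergence free fields in the interior of the domain: the solution belongs
to $H^2$ and its gradient is H\"older continuous. The square integrability of the multiplier does
not persist (Example~\ref{ex:Slit}).

Section~\ref{sec:Continuous} also applies to componentwise bounds $v_i\leq\psi_i$
($1\leq i\leq d$), with $b=(1,\dots,1)$ in \eqref{eq:b}. The solution then belongs to
$H^2_\loc\cap C^{0,1-\epsilon}_\loc$, and the proof of Theorem~\ref{thm:Main} applies near every
point where at most one bound is active. We have not proved continuity of the gradient where
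several bounds are active, and we have not treated regularity at $\partial\Omega$, which a global
finite element error analysis would need.

Our exponent comes from a compactness argument and is not explicit. We do not know whether the
value $1/2$ in Example~\ref{ex:Slit} is the optimal exponent for $d\geq3$.

\appendix
\section{Proof of Lemma~\ref{lem:H2}}\label{app:H2}
We follow the difference quotient method of \cite{Frehse,KN}. In the case \eqref{eq:One} put
$u=v-\psi e$, $\mathcal C=\{\xi:e\cdot\xi\leq0\}$ and $\varrho=1$. In the case \eqref{eq:Ball} put
$u=v/\psi$, $\mathcal C=\bar B_1$ and $\varrho=\psi$. We use $\varrho z$ as a test field in
\eqref{eq:LocalVI} and integrate the lower order terms by parts. This gives
\[
 \int\varrho^2(\nabla u:\nabla z+k\Div u\Div z)\,dx\geq\int\tilde f\cdot z\,dx
\]
for some $\tilde f\in[L_{2,\loc}]^d$ and all compactly supported $z\in[H^1]^d$ such that $u+z$
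takes its values in $\mathcal C$.

Let $D_h$ be a difference quotient in a coordinate direction, and let
$\eta\in C_c^\infty(\Omega)$ satisfy $0\leq\eta\leq1$. For $z=\frac12h^2D_{-h}(\eta^2D_hu)$, the
value of $u+z$ at a point is a convex combination of three values of $u$. So $z$ is admissible.
Summation by parts and the Lipschitz continuity of $\varrho$ give
\[
 \|\eta\nabla D_hu\|_{L_2}^2\leq C\big(1+\|\eta\nabla D_hu\|_{L_2}\big)
\]
with $C$ independent of $h$. Hence $u$ and $v$ belong to $[H^2_\loc]^d$.

Let $R=f+\Delta v+k\nabla\Div v$. The test fields $\varrho\eta(\xi-u)$, with $\xi$ in a countable
dense subset of $\mathcal C$, show that $R(x)$ lies in the normal cone of $\mathcal C$ at $u(x)$
for almost every $x$. Thus $R=\lambda n$, with $\lambda\geq0$ and $\lambda=0$ off the active set.

The first and second derivatives of a $W^{2,1}$ function vanish a.e. on each of its level sets.
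In the case \eqref{eq:One} this gives $n\cdot\Delta v=\Delta\psi$ a.e. on the active set. In the
case \eqref{eq:Ball} it gives $u\cdot\partial_iu=0$ and $u\cdot\Delta u=-|\nabla u|^2$ there, and
so $n\cdot\Delta v=\Delta\psi-\psi|\nabla u|^2\leq\Delta\psi$.\qed

\end{document}
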